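# Identification of Structural Models without Timing and Information Set Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic panel and proxy variable estimators assume that productivity is Markov, and also that firms cannot foresee its innovations when they choose inputs. We study what the first assumption identifies on its own. In a linear model with $K$ inputs and any input process, the remaining moment conditions have at most $(K+1)2^K$ solutions with a full-rank Jacobian, and this number is attained. We then leave the production function and the law of motion nonparametric, with output free of measurement error. Suppose productivity and an unknown transformation of the inputs form a stationary Gaussian ARMA process whose nonzero autoregressive roots are distinct and are not products of roots. Under a rank condition, the law of the observed process then point identifies the production function. In a partial adjustment model with one independent, persistent cost shock per input, the rank condition holds for almost every cost loading, however far ahead firms see their productivity. Under spectral conditions on an independent, unobserved cost shock, we also obtain identification without normality of productivity or signals.

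## 1 Introduction

Most estimators of production functions deal with endogenous inputs by combining two assumptions. The first is that productivity follows a first-order Markov process. The second is that inputs are chosen at known dates, by firms that know no more about future productivity than its own history reveals. Together these make current or lagged inputs valid instruments. This is the logic of Olley and Pakes (1996), Blundell and Bond (2000), and Ackerberg, Caves, and Frazer (ACF, 2015). Ackerberg, Frazer, Kim, Luo, and Su (AFKLS, 2023) show that the resulting moments can have isolated pseudo-solutions, and that stronger timing removes the one in their benchmark model.

This paper drops the second assumption. A firm that expects a new process to come on line invests before its productivity rises, and quantitative models of investment give firms signals of this kind (David and Venkateswaran (2019)). If foresight has a known, bounded horizon, one can use longer lags as instruments (Ackerberg (2023)). Otherwise no lag need be valid. All that remains is that the residual from the true production function is Markov with respect to its own past.

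This restriction turns out to be strong. In the benchmark model of AFKLS, dropping the information set assumption generically multiplies the number of solutions by $2^K$, and no input process produces more full-rank solutions (Theorem 1). When a Gaussian state with a nonsingular transition matrix and generic roots drives the data, the same bound holds among all smooth monotone technologies and all Markov laws of motion (Theorem 2). Our main result is that, with a Gaussian state, generic roots and a rank condition, the technology is nonparametrically point identified (Theorem 3). Partial adjustment and independent, persistent cost shocks generically deliver the rank condition (Theorem 4). Finally, for two classes of cost processes, an independent cost shock works as an instrument although it is never observed, and productivity and signals need not be Gaussian (Theorem 5).

Two points about scope should be made at the outset. First, normality and the other regularity conditions describe the true data generating process. They are not imposed on competing structures, whose productivity may follow any Markov process and may be related to inputs in any way. Second, the nonparametric results assume stationarity and that measurement error has been removed from output. Exact identification there uses all lags. For finite panels, Theorem 3 gives a bound that falls geometrically with the number of periods.

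Ackerberg, Hahn, and Pan (2022) obtain nonparametric identification from timing and information set assumptions, and Doraszelski and Li (2025) keep those assumptions while relaxing invertibility. Hayakawa and Yamagata (2026) obtain local identification from covariances, still requiring regressors to be uncorrelated with future innovations. Utamaru (2026) avoids dynamic assumptions by using three conditionally independent flexible inputs, and needs further restrictions for capital and labor. Scholz (2025) obtains set identification from stationarity. Our quadratic moments are of the type in Ahn and Schmidt (1995), and their multiple solutions are a case of the finite underidentification studied by Sentana (2024). They also resemble the root flipping caused by foresight in macroeconomics (Lippi and Reichlin (1994)).

The underlying mathematical question is when a function of a Markov process is itself Markov. Burke and Rosenblatt (1958) answer it for reversible chains. Kemeny and Snell (1960) and Rogers and Pitman (1981) give sufficient conditions in general, as do Zhang, Joe, and Nolde (2022) for subvectors of Gaussian autoregressions. We need necessary conditions for nonlinear functions of irreversible processes. Our starting point is the multiplicative property of compressed operators studied by Sarason (1965).

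Section 2 treats the linear model and Section 3 the nonparametric one. Section 4 gives conditions for point identification. Proofs are in the Appendix.

## 2 The Identification Problem

We omit the firm index. For $t=1,\dots,T$, let
$$y_t=\alpha_t+x_t'\beta^0+\omega_t+\eta_t,\qquad \omega_t=\rho^0\omega_{t-1}+\xi_t, \tag{1}$$
where $x_t\in\mathbb R^K$ contains the inputs, $\omega_t$ is productivity and $\eta_t$ is measurement error. All variables have finite variance.

**Assumption 1.** $\xi_t$ is uncorrelated with $\omega_\tau$ for $\tau<t$. The process $\eta$ is serially uncorrelated and is uncorrelated with the process $\omega$.

The assumption does not mention inputs. It allows, for example, the perfect foresight rule
$$x_t=\lambda x_{t-1}+\theta\sum_{j\ge0}(\delta\lambda)^j\omega_{t+j}+\kappa_t, \tag{2}$$
where $\delta$ is a discount factor and $\kappa_t$ is an independent cost shock. With positive parameters, every lag of $x_t$ is correlated with $\xi_t$.

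Write $v_t(\beta)=y_t-x_t'\beta$. Under Assumption 1, $(\beta^0,\rho^0)$ solves
$$\operatorname{Cov}\big(v_t(\beta)-\rho\,v_{t-1}(\beta),\ v_\tau(\beta)\big)=0,\qquad 1\le\tau\le t-2,\quad t\le T. \tag{3}$$
Lagged residuals replace lagged inputs as instruments. Call a solution *regular* if the Jacobian of (3) has rank $K+1$ there.

To see what is lost, consider the benchmark model of AFKLS with $K$ inputs,
$$x_t=\pi+\theta\omega_t+\kappa_t. \tag{4}$$
Here $s_t=(\omega_t,\kappa_{1t},\dots,\kappa_{Kt})'$ is stationary with mean zero and nonsingular variance $\Sigma$, and is uncorrelated with $\eta$. Its components are AR(1) with distinct nonzero coefficients $\lambda_0,\dots,\lambda_K$. Their innovations are uncorrelated with all past $s_t$, but may be correlated with each other.

**Theorem 1.** *(i) For any input process and any $T$, system (3) has at most $(K+1)2^K$ regular solutions.*

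*(ii) In model (4), under Assumption 1 and with $T\ge K+3$, $(\beta,\rho)$ solves (3) if and only if, for some $j$, $\rho=\lambda_j$ and $\omega_t-(\beta-\beta^0)'(x_t-\pi)$ is proportional to the residual from regressing $s_{jt}$ on a subset of the other components of $s_t$. For almost every $(\Sigma,\theta)$ there are exactly $(K+1)2^K$ solutions, all regular.*

The empty subsets give the $K+1$ solutions described by AFKLS. At the other solutions, inputs forecast the implied productivity.

For example, let $K=1$, $\beta^0=0.6$ and $\theta=1$, and give the two shocks unit variances and correlation $0.25$. The solutions are $\beta=0.6$ and $0.8$, with the persistence of $\omega_t$, and $\beta=1.4$ and $1.6$, with that of $\kappa_t$. At $\beta=0.8$, implied productivity is $\tilde\omega_t=0.8\omega_t-0.2\kappa_t$, and $x_t=\pi+1.25\tilde\omega_t+1.25\kappa_t$. The input still rises with productivity, so the sign restriction proposed by AFKLS does not exclude this solution. In this alternative economy, input costs are a leading indicator of productivity.

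## 3 Pseudo-Solutions in Nonparametric Models

Theorem 1 counts the roots of polynomials. One might therefore expect finiteness to disappear with the functional forms, since a nonlinear change in the technology could be absorbed by a nonlinear law of motion. This section gives conditions under which that cannot happen.

### 3.1 The Model

A *technology* is a measurable function $F(x,v)$ such that $F(x,\cdot)$ is an increasing $C^1$ diffeomorphism of $\mathbb R$ for each $x$. Hicks-neutral technologies $f(x)+v$ are a special case. Output is
$$y_t=F^0(x_t,\omega_t).$$
From now on $y_t$ is net of measurement error, as in the second stage of ACF.

**Assumption 2.** $(x_t,\omega_t)$ is stationary, and $\omega_t$ is first-order Markov with respect to its own history.

Each technology $F$ defines a residual $V_t$ through $y_t=F(x_t,V_t)$. Nothing else is restricted, so the *identified set* consists of the $F$ whose residual process is Markov. The units of productivity are arbitrary: for an increasing $C^1$ diffeomorphism $\psi$ of $\mathbb R$, we call $F(x,\psi(v))$ a *relabeling* of $F$. Equalities between technologies are meant for almost every $x$.

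### 3.2 Gaussian Shocks and Signals

**Assumption 3.**

(i) $x_t=h(z_t)$ for an unknown one-to-one measurable function $h$ on $\mathbb R^K$.

(ii) $G_t=(\omega_t,z_t')'$ equals $Cs_t$, where $s_t=As_{t-1}+\varepsilon_t$ is a stable, stationary, mean-zero Gaussian autoregression of finite dimension. The variance of $G_t$ is nonsingular, and $\rho^0=\operatorname{Corr}(\omega_t,\omega_{t-1})\neq0$.

(iii) The nonzero eigenvalues of $A$ are simple, and none equals a product of two or more eigenvalues, with repetitions allowed.

The state $s_t$ is unobserved. It may contain leads and lags of productivity, noisy signals, forecasts and prices. Every stationary Gaussian process with a rational spectral density has such a representation, including (2) with Gaussian AR(1) shocks.

The functions $F^0$ and $h$ are free, so the data need not be Gaussian. Consider a price taker with a strictly concave Hicks-neutral technology, no adjustment costs and interior choices. With Gaussian log prices and signals, its first-order conditions give (i) exactly. In that case $z_{lt}$ is the forecast of $\omega_t$ at the date of choice minus the log price of input $l$.

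Part (iii) excludes a null set of eigenvalues. In the one-input benchmark it says that neither persistence parameter is a power of the other. This strengthens the requirement in AFKLS that they differ.

Let $\Gamma_k=E[G_{t+k}G_t']$. By (iii),
$$\Gamma_k=\sum_j\lambda_j^k\,e_jf_j' \tag{5}$$
for $k\ge\dim s_t$, and for all $k\ge0$ if $A$ is nonsingular. The $\lambda_j$ are distinct and nonzero, and $e_j,f_j$ are nonzero vectors in $\mathbb C^{K+1}$. Primes denote transposes without conjugation.

We call the $\lambda_j$ *modes*. A subspace $W\subset\mathbb R^{K+1}$ *carries* mode $j$ if neither $b'e_j$ nor $b'f_j$ vanishes for all $b\in W$. Equivalently, $\lambda_j^k$ appears in the auto- or cross-covariances of the series $b'G_t$, $b\in W$.

### 3.3 The Identified Set

**Theorem 2.** *Suppose Assumptions 2 and 3 hold and $A$ is nonsingular. Let $\mathcal D$ be the set of $d\in\mathbb R^K$ for which $\omega_t-d'z_t$ is AR(1). A technology $F$ is in the identified set if and only if*
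$$F(h(z),v)=F^0\big(h(z),\psi(v)+d'z\big) \tag{6}$$
*for some $d\in\mathcal D$ and some relabeling $\psi$. The set $\mathcal D$ has at most $(K+1)2^K$ elements, and this bound is attained.*

The argument runs as follows. Let $\mathcal Tg(s)=E[g(s_{t+1})\mid s_t=s]$, and let $\mathcal E$ denote conditional expectation given $V_t$. If $V_t$ is Markov, the map $p\mapsto\mathcal Ep(\mathcal T)\mathcal E$ preserves products of polynomials. Under Assumption 3(iii), linear regression on $s_t$ is a limit of polynomials in $\mathcal T$. Because regression is an orthogonal projection, it must then commute with $\mathcal E$. So the best linear approximation to a function of the residual is again a function of the residual. This forces the residual to be a relabeled linear index.

## 4 Identification

### 4.1 A Rank Condition

The benchmark model has $K+1$ series and $K+1$ modes, so a linear combination can cancel all modes but one. The next assumption rules out such cancellations except at the truth. Let $\iota=(1,0,\dots,0)'$, so that $\iota'G_t=\omega_t$.

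**Assumption 4.** Every nonzero subspace $W\subset\mathbb R^{K+1}$, other than the line through $\iota$, carries more than $\dim W$ modes.

This requires at least $K+2$ modes. The researcher need not know which come from prices, which from adjustment and which from information. The matrix $A$ may now be singular, as it typically is when news arrives a fixed number of periods ahead.

**Theorem 3.** *Suppose Assumptions 2–4 hold.*

*(i) The identified set consists of $F^0$ and its relabelings.*

*(ii) Suppose also that $F^0(x,v)=f^0(x)+v$. For every $B>0$ there are constants $c<\infty$ and $\epsilon\in(0,1)$, depending only on $B$ and the data generating process, with the following property. If $|f-f^0|\le B$ and $y_t-f(x_t)$ is Markov over $t=1,\dots,T$, then*
$$\operatorname{Var}\big(f(x_t)-f^0(x_t)\big)\le c\,\epsilon^T .$$

Part (ii) places no smoothness restriction on $f$.

### 4.2 Adjustment Costs

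Bond and Söderbom (2005) observe that adjustment costs aid identification under the usual information assumptions. They can also take the place of those assumptions. Consider
$$z_t=\Lambda z_{t-1}+M\zeta_t+D\kappa_t. \tag{7}$$
The vector $\zeta_t$ is a stable Gaussian VAR(1) that contains $\omega_t$ and the firm's signals and forecasts. The cost shocks $\kappa_{1t},\dots,\kappa_{Kt}$ are unit-variance Gaussian AR(1) processes with nonzero coefficients $\mu_l$. They are independent of each other and of $\zeta$. The matrix $\Lambda$ is stable.

Linear-quadratic adjustment cost problems have policies of this form. The pair $(\zeta_t,M)$ is arbitrary, so (7) covers time to build, delayed learning, noisy news and perfect foresight about productivity.

**Theorem 4.** *In model (7), suppose $\omega_t$ is AR(1) with $\rho^0\ne0$, $x_t=h(z_t)$ with $h$ one-to-one, and $\Lambda$ has a real nonzero eigenvalue. Suppose the autoregressive roots of $\zeta_t$, the eigenvalues of $\Lambda$ and the $\mu_l$ together satisfy Assumption 3(iii). Then Assumptions 2–4 hold for Lebesgue almost every $K\times K$ matrix $D$. For these $D$, the technology is identified up to relabeling.*

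It is enough that one input adjusts slowly.

### 4.3 Beyond Normality

We now let productivity and signals follow a nonlinear, non-Gaussian process, and put the structure on the cost shock.

**Assumption 5.** The state is $s_t=(\zeta_t,\kappa_t)$, where $\zeta$ and $\kappa$ are independent stationary Markov processes, and some power of $\mathcal T$ is compact on $L^2$. Productivity is a function of $\zeta_t$, a cost index $\nu_t\in\mathbb R^K$ is a function of $\kappa_t$, and $x_t$ is a function of $(\zeta_t,\nu_t)$. In addition, one of the following holds.

(a) $\nu_t=\kappa_t$ is time reversible and has an injective transition operator. No eigenvalue of this operator is the product of one of its eigenvalues and an eigenvalue of the transition operator of $\zeta$ on mean-zero functions. Given $(x_t,\nu_t)$, $\omega_t$ has a positive density on $\mathbb R$.

(b) $\kappa_t$ consists of $K$ independent, stable, mean-zero Gaussian VAR(1) blocks. The index $\nu_{lt}$ is linear in block $l$, and its autocovariance contains two real modes $\mu_l$ and $\tilde\mu_l$. For each nonzero vector $n$ of nonnegative integers, $\prod_l\mu_l^{n_l}$ and $\prod_l\tilde\mu_l^{n_l}$ are distinct, algebraically simple eigenvalues of $\mathcal T$.

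Compactness holds if, for some $k$, the density of $(s_t,s_{t+k})$ relative to the product of its marginals is square integrable. The spectrum is then countable, so the eigenvalue conditions exclude countably many coincidences.

Case (a) involves no normality, but only the current cost enters the input decision. Case (b) allows gradual adjustment. An example is one input with partial adjustment, two AR(1) cost shocks and a nonlinear response to signals.

**Theorem 5.** *Suppose Assumptions 2 and 5 hold.*

*(i) For every technology in the identified set, the residual $V_t$ is independent of $\nu_t$.*

*(ii) Suppose also that $F^0(x,v)=f^0(x)+v$ and $x_t=h(m_t+\nu_t)$, where $m_t$ is a function of $\zeta_t$. Suppose $\nu_t$ has a positive density on $\mathbb R^K$ and the characteristic function of $(\omega_t,m_t)$ has no zeros. Then, among Hicks-neutral technologies, $f^0$ is identified up to a constant.*

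Part (i) is the instrumental variable restriction of Chernozhukov and Hansen (2005). The Markov property thus enforces what a researcher would impose if $\nu_t$ were observed. The density condition in (a) fails in model (4), where the input and its cost reveal productivity. This is how the pseudo-solution of AFKLS escapes the theorem: its residual is the cost shock itself.

### 4.4 Lessons for Practice

For Cobb–Douglas technologies a finite panel gives exact identification. Let $x_t=z_t$ in (1), with $\eta$ serially uncorrelated and uncorrelated with the state. Suppose the covariances are those of a process satisfying Assumptions 2–4; normality is not needed.

Put $b=(1,(\beta^0-\beta)')'$. Then (3) reads $b'CA^k(A-\rho I)\operatorname{Var}(s_t)C'b=0$ for $1\le k\le T-2$. If $T\ge\dim s_t+2$, the Cayley–Hamilton theorem extends this to all $k\ge1$. The line through $b$ then carries at most one mode, so $(\beta,\rho)=(\beta^0,\rho^0)$.

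With these parameters known, $\operatorname{Cov}(\xi_t,x_\tau)$ is identified at every lead and lag. The orthogonality conditions implied by a timing assumption can therefore be checked before they are imposed.

Imposing them may still matter for precision. If the shocks in (4) are uncorrelated, the $2^K$ solutions attached to each shock merge and the Jacobian of (3) is singular. Standard GMM inference does not apply in that case.

## 5 Conclusion

Under the conditions given here, timing and information set assumptions are not needed to reduce the identified set to finitely many technologies. With a Gaussian state, generic roots and enough sources of persistence, the Markov property alone identifies the technology nonparametrically. We have not treated estimation, measurement error in the nonparametric model, roots that violate Assumption 3(iii), or general nonlinear adjustment to cost shocks.

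## Appendix

**Proof of Theorem 1.** (i) Take any finite set of regular solutions. A generic choice of $K+1$ linear combinations of the equations in (3) has a nonsingular Jacobian at all of them. Each combination has degree at most two in $\beta$ and at most one in $\rho$. By the multihomogeneous Bézout theorem (Morgan and Sommese (1987)), the number of nonsingular solutions is at most the coefficient of $p^Kq$ in $(2p+q)^{K+1}$. This coefficient is $(K+1)2^K$.

(ii) Let $d=\beta-\beta^0$ and $a=(1-d'\theta,-d')'$. The map $d\mapsto a$ is a bijection onto the hyperplane $a_0-\sum_{l\ge1}\theta_la_l=1$. Up to a constant, $v_t(\beta)=a's_t+\eta_t$, whose autocovariance at lag $k\ge1$ is $\sum_i\lambda_i^ka_i(\Sigma a)_i$. So (3) says
$$\sum_i\lambda_i^k(\lambda_i-\rho)\,a_i(\Sigma a)_i=0,\qquad k=1,\dots,T-2.$$
The Vandermonde matrix has full column rank, so this is equivalent to
$$(\lambda_i-\rho)\,a_i(\Sigma a)_i=0,\qquad i=0,\dots,K. \tag{A.1}$$

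Since $a'\Sigma a>0$, some $j$ has $a_j(\Sigma a)_j\ne0$, and then $\rho=\lambda_j$. Let $L=\{i\ne j:a_i\neq0\}$. By (A.1), $a's_t$ is uncorrelated with $s_{it}$ for $i\in L$. It is therefore proportional to the residual from regressing $s_{jt}$ on these variables. The converse is immediate from (A.1).

For almost every $\Sigma$, all partial covariances are nonzero. The residual indexed by $(j,L)$ then has $a_i\ne0$ for $i\in L$ and $(\Sigma a)_i\ne0$ for $i\notin L$. For almost every $\theta$, each residual can be scaled to lie on the hyperplane. The $(K+1)2^K$ pairs $(j,L)$ thus give distinct solutions.

At each of them, the gradients in (A.1) are nonzero multiples of those of $\rho$, of $(\Sigma a)_i$ for $i\in L$, and of $a_i$ for $i\notin L\cup\{j\}$. Their common kernel is the line through $(a,0)$, which is not parallel to the hyperplane. The solution is therefore regular. ∎

The remaining proofs use two lemmas. Let $s_t$ be a stationary Markov process, and suppose some power of $\mathcal T$ is compact on complex $L^2$. The nonzero spectrum then consists of eigenvalues of finite algebraic multiplicity, which can accumulate only at zero (Dunford and Schwartz (1958), VII.4). Write $\mathcal P_\lambda$ for the spectral projection at such an eigenvalue. It is *semisimple* if $\mathcal T\mathcal P_\lambda=\lambda\mathcal P_\lambda$.

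For a measurable function $V_t$ of $s_t$, let $\mathcal E=E[\,\cdot\mid V_t]$ and $\mathcal Q_\lambda=\mathcal E\mathcal P_\lambda\mathcal E$.

**Lemma 1.** *Let $\lambda$ and $\lambda'$ be nonzero semisimple eigenvalues. There are $c<\infty$ and $\epsilon\in(0,1)$, not depending on $V$, such that if $V_1,\dots,V_T$ is Markov, then*
$$\big\|\mathcal Q_\lambda\mathcal Q_{\lambda'}-1\{\lambda=\lambda'\}\mathcal Q_\lambda\big\|\le c\,\epsilon^T. \tag{A.2}$$
*If the whole process $V_t$ is Markov, the left side is zero. In that case, if a finite sum $\mathcal J$ of distinct such $\mathcal P_\lambda$ is an orthogonal projection, then $\mathcal J\mathcal E=\mathcal E\mathcal J$.*

*Proof.* On functions of $V_t$, the operator $\mathcal E\mathcal T^k\mathcal E$ is the $k$-step conditional expectation of the process $V$. The Markov property gives $\mathcal E\mathcal T^k\mathcal E\mathcal T^l\mathcal E=\mathcal E\mathcal T^{k+l}\mathcal E$ for $k+l<T$. So for polynomials $p,\tilde p$ whose degrees sum to less than $T$,
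$$\mathcal Ep(\mathcal T)\mathcal E\tilde p(\mathcal T)\mathcal E=\mathcal Ep(\mathcal T)\tilde p(\mathcal T)\mathcal E. \tag{A.3}$$

Split $L^2$ into three spectral subspaces: that of $\lambda$, that of the other eigenvalues of modulus at least $|\lambda|$, and the rest. The second is finite dimensional, so there is a polynomial $q$ with $q(\lambda)=1$ such that $q(\mathcal T)$ vanishes on it. On the third, $\mathcal T$ has spectral radius less than $|\lambda|$. Hence $(\mathcal T/\lambda)^kq(\mathcal T)\to\mathcal P_\lambda$ in norm at a geometric rate.

Insert these polynomials for $\lambda$ and $\lambda'$ in (A.3), with $k$ as large as the degrees allow. Since $\|\mathcal E\|\le1$ and $\mathcal P_\lambda\mathcal P_{\lambda'}=1\{\lambda=\lambda'\}\mathcal P_\lambda$, we obtain (A.2). Small $T$ is covered by enlarging $c$.

If the whole process is Markov, let $T\to\infty$. Then $\mathcal E\mathcal J\mathcal E$ is idempotent. For $\mathcal X=(I-\mathcal E)\mathcal J\mathcal E$ we get $\mathcal X^*\mathcal X=\mathcal E\mathcal J\mathcal E-(\mathcal E\mathcal J\mathcal E)^2=0$. So $\mathcal J\mathcal E=\mathcal E\mathcal J\mathcal E$, and taking adjoints gives $\mathcal J\mathcal E=\mathcal E\mathcal J$. ∎

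We drop time subscripts when all variables have the same date.

**Lemma 2.** *Under Assumption 3, let $V$ be the residual of any technology $F$, and let $S=\Gamma_0^{-1}E[G\mid V]$.*

*(i) A power of $\mathcal T$ is compact, each mode $\lambda_j$ is a simple eigenvalue of $\mathcal T$, and*
$$\mathcal Q_{\lambda_j}g=E[(e_j'S)\,g]\;f_j'S. \tag{A.4}$$
*If $A$ is nonsingular, the orthogonal projection $\mathcal J_1$ on linear functions of $s$ is a finite sum of spectral projections at nonzero simple eigenvalues.*

*(ii) $E[\iota'S\arctan V]>0$.*

*(iii) If $\omega-d'z$ is almost surely a function of $V$, then (6) holds.*

*Proof.* (i) The range of $\Sigma=\operatorname{Var}(s)$ is invariant under $A$. Restricting to it and changing coordinates, we may assume $\Sigma=I$.

The space $L^2$ is the orthogonal sum of the spaces $\mathcal H_N$ of Hermite polynomials of degree $N$. By Mehler's formula, $\mathcal T$ preserves $\mathcal H_N$ and acts on it as the $N$th symmetric tensor power of $A'$ (Janson (1997), Chapter 4). For some $k$ we have $\|A^k\|<1$, and then $\mathcal T^k$ is compact.

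The eigenvalues on $\mathcal H_N$ are products of $N$ eigenvalues of $A$. By Assumption 3(iii), a nonzero eigenvalue of $A$ occurs only on $\mathcal H_1$ and is simple. If $A$ is nonsingular, the corresponding spectral projections sum to $\mathcal J_1$.

Let $\Pi_j$ be the spectral projection of $A$ at $\lambda_j$, so that $e_jf_j'=C\Pi_jC'$. Since $\mathcal Eg$ is a function of $G$, we have $\mathcal J_1\mathcal Eg=a'G$ with $a=\Gamma_0^{-1}E[G\,\mathcal Eg]=E[Sg]$. Hence $\mathcal P_{\lambda_j}\mathcal Eg=a'C\Pi_js$. Conditioning on $G$ turns this into $a'e_jf_j'\Gamma_0^{-1}G$, and conditioning on $V$ gives (A.4).

(ii) We have $\iota'\Gamma_0^{-1}G=(\omega-E[\omega\mid z])/\operatorname{Var}(\omega\mid z)$. Given $z$, this variable has mean zero, and both it and $\arctan V$ are strictly increasing in $\omega$. Their product therefore has positive mean.

(iii) Define $\chi(v,z)$ by $F^0(h(z),\chi(v,z))=F(h(z),v)$. Then $\omega=\chi(V,z)$, and $\chi(\cdot,z)$ is an increasing diffeomorphism. So $(V,z)$ has a positive density.

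If $\omega-d'z=\psi(V)$ almost surely, then for almost every $z$ we have $\chi(v,z)-d'z=\psi(v)$ for almost every $v$. Fixing one such $z$ shows that $\psi$ can be taken to be an increasing diffeomorphism. By continuity the equality then holds for every $v$, which is (6). ∎

**Proof of Theorem 2.** Let $V_t$ be Markov. By Lemmas 1 and 2(i), $\mathcal J_1$ commutes with $\mathcal E$. So $\mathcal J_1\arctan V=a'G$ is a function of $V$, where $a=E[S\arctan V]$. By Lemma 2(ii), $a'G$ is a positive multiple of $\omega-d'z$ for some $d$. Lemma 2(iii) gives (6). The process $\omega_t-d'z_t=\psi(V_t)$ is stationary, Gaussian and Markov, so $d\in\mathcal D$. Conversely, (6) with $d\in\mathcal D$ gives a Markov residual.

It remains to count. Because (5) holds for all $k\ge0$ and $\Gamma_0$ is positive definite, $b'G_t$ is AR(1) for $b\ne0$ exactly when the line through $b$ carries a single mode. Also, $\Gamma_0=\sum_je_jf_j'$ has rank $r$ on any $r$-dimensional subspace $W$, so $W$ carries at least $r$ modes.

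If $W$ carries mode $i$, any line in $W$ that does not carry $i$ lies in one of the two proper subspaces
$$\{b\in W:b'e_i=0\},\qquad\{b\in W:b'f_i=0\}.$$
For fixed $j$, it follows by induction on $r$ that at most $2^{r-1}$ lines in $W$ carry only mode $j$. The case $r=1$ is clear, and for $r\ge2$ we split along a carried mode $i\ne j$.

Let $N_r$ be the largest number of single-mode lines in a subspace of dimension at most $r$. Splitting along any carried mode gives $N_r\le2^{r-1}+2N_{r-1}$, with $N_1\le1$. So $N_r\le r2^{r-1}$, and we take $r=K+1$. By Theorem 1(ii), the bound is attained in model (4) with Gaussian shocks and generic parameters. ∎

**Proof of Theorem 3.** Let $\sigma^2=\operatorname{Var}(\omega)$. For a real positive semidefinite matrix $H$, define the polynomial
$$R(H)=\sum_{i,j}\big|e_i'Hf_j-1\{i=j\}\big|^2\,(\bar e_j'He_j)\,(\bar f_i'Hf_i).$$

We first show that $R(H)=0$ and $H\ne0$ imply $H=H^0:=\iota\iota'/\sigma^2$. Let $W$ be the range of $H$. If $W$ carries modes $i$ and $j$, the last two factors are positive, so $e_i'Hf_j=1\{i=j\}$. The number of modes carried by $W$ is therefore at most the rank of $H$, which is $\dim W$. By Assumption 4, $H=\gamma\iota\iota'$ for some $\gamma>0$. Since $\iota'\Gamma_k\iota=\sigma^2(\rho^0)^k$, there is a mode $\lambda_j=\rho^0$ with $(\iota'e_j)(\iota'f_j)=\sigma^2$. The equation $e_j'Hf_j=1$ gives $\gamma=1/\sigma^2$.

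Now take a technology and set $H=E[SS']$. By (A.4), the $(i,j)$ term of $R(H)$ is the square of the left side of (A.2) for $\lambda_i,\lambda_j$. Also,
$$E[\operatorname{Var}(\omega\mid V)]=\sigma^2-\iota'\Gamma_0H\Gamma_0\iota, \tag{A.5}$$
and the right side vanishes at $H^0$.

(i) If $V_t$ is Markov, then $R(H)=0$ by Lemma 1 and $H\neq0$ by Lemma 2(ii). So $H=H^0$, and by (A.5) $\omega$ is a function of $V$. Lemma 2(iii) with $d=0$ shows that $F$ is a relabeling of $F^0$. Every relabeling has a Markov residual.

(ii) Let $u(z)=f(h(z))-f^0(h(z))$, so that $V=\omega-u(z)$. The variable $\iota'\Gamma_0^{-1}G$ has mean zero, is independent of $z$, and has covariance one with $\omega$. Hence $E[\iota'S\,V]=1$, and the Cauchy–Schwarz inequality gives $\iota'H\iota\ge(\sigma+B)^{-2}$. Moreover $0\preceq H\preceq\Gamma_0^{-1}$.

These inequalities define a compact semialgebraic set on which $R$ can vanish only at $H^0$. By the Łojasiewicz inequality (Bochnak, Coste, and Roy (1998), Corollary 2.6.7), $\|H-H^0\|^N\le c_1R(H)$ on this set, for some $N$ and $c_1$. Combining this with (A.2) and (A.5) gives
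$$E[\operatorname{Var}(u(z)\mid V)]=E[\operatorname{Var}(\omega\mid V)]\le c_2\epsilon_2^T,\qquad\epsilon_2<1. \tag{A.6}$$

Let $\tilde z$ be an independent copy of $z$, and put $\Delta=u(z)-u(\tilde z)$. Let $p(v\mid z)$ be the conditional density of $V$, and put $w=\int\min\{p(v\mid z),p(v\mid\tilde z)\}\,dv$. With $g(v)=E[u(z)\mid V=v]$,
$$\Delta^2\le2(u(z)-g(v))^2+2(u(\tilde z)-g(v))^2.$$
Integrating against the minimum of the two densities and using (A.6) gives $E[\Delta^2w]\le4c_2\epsilon_2^T$.

Each $p(\cdot\mid z)$ is normal, with a fixed positive variance and a mean within $B$ of $E[\omega\mid z]$. So $w\ge c_3\exp\{-c_4(|z|^2+|\tilde z|^2)\}$ with $c_3>0$. For a small $r>0$, $E[w^{-r}]$ is therefore bounded uniformly in $f$. By Hölder's inequality,
$$2\operatorname{Var}u(z)=E\Delta^2\le\big(E[\Delta^2w]\big)^{r/(1+r)}\big(4B^2E[w^{-r}]\big)^{1/(1+r)},$$
which proves the bound. ∎

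**Proof of Theorem 4.** The state $(\zeta_t,\kappa_t,z_t)$ has a block triangular transition matrix with the listed eigenvalues, and $\Gamma_0$ is nonsingular whenever $D$ is. So only Assumption 4 needs proof. Let $Z=\{0\}\times\mathbb R^K$, and let $D_l$ be column $l$ of $D$.

The part of $z_t$ due to cost shock $l$ is $z_t^l=\sum_{i\ge0}\Lambda^iD_l\kappa_{l,t-i}$. These parts are independent of each other and of the rest of $G_t$, which does not involve $D$. We have $E[z^l_t\kappa_{lt}]=(I-\mu_l\Lambda)^{-1}D_l$ and
$$E[z^l_{t+k}\mid z^l_t,\kappa_{lt}]=\Lambda^kz^l_t+\mu_l(\mu_lI-\Lambda)^{-1}(\mu_l^kI-\Lambda^k)D_l\kappa_{lt}. \tag{A.7}$$
We use three kinds of real modes.

- For $\rho^0$, the two vectors in (5) do not depend on $D$. Neither lies in $Z$, because their first coordinates have product $\sigma^2$.
- For $\mu_l$, by (A.7) the vectors are $(0,\mu_l(\mu_lI-\Lambda)^{-1}D_l)$ and $(0,(I-\mu_l\Lambda)^{-1}D_l)$. Each is an invertible linear image of $D_l$ in $Z$.
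- Let $\lambda\neq0$ be real, with $\Lambda w=\lambda w$ and $w\ne0$. The coefficient of $\lambda^k$ in (5) is $e_\lambda f_\lambda'$ with $e_\lambda=(0,w)$. The vector $f_\lambda$ is a constant plus a sum over $l$ of homogeneous quadratic functions of $D_l$.

When $D_l=w$, the process $z_t^l$ is $w$ times a scalar process with variance $(1+\lambda\mu_l)/[(1-\lambda^2)(1-\lambda\mu_l)]$. By (A.7), the $l$th term of $f_\lambda$ is then
$$\frac{\lambda(1-\mu_l^2)}{(1-\lambda^2)(1-\lambda\mu_l)(\lambda-\mu_l)}\,e_\lambda\ne0. \tag{A.8}$$

A *selection* consists of a subset of the $K+1$ modes $\rho^0,\mu_1,\dots,\mu_K$ and one of the two vectors of each mode in the subset. There are finitely many selections. For almost every $D$, each is linearly independent. Restrict attention to such $D$.

Suppose $W$ violates Assumption 4. Those of the $K+1$ modes that $W$ does not carry yield a selection inside $W^\perp$, so there are at most $K+1-\dim W$ of them. Thus $W$ carries at least $\dim W$ of these modes. A violation then requires that $W^\perp$ be spanned by the selection and that $W$ not carry $\lambda$. The selection must omit some $\mu_l$, since otherwise $W^\perp\supset Z$ and $W$ would lie in the line through $\iota$.

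Fix a selection that omits $\mu_l$. Its span $U$ does not depend on $D_l$. The space $U\cap Z$ is spanned by at most $K-1$ vectors, each an invertible image of a different column of $D$. So $e_\lambda\notin U$ for almost every value of the columns other than $D_l$.

Given such a value, $f_\lambda\in U$ is a system of polynomial equations in $D_l$. By (A.8) it fails at some multiple of $w$, and hence for almost every $D_l$. By Fubini's theorem, $U^\perp$ carries $\lambda$ for almost every $D$. Taking the union over selections shows that violations occur only on a null set. ∎

**Proof of Theorem 5.** (i) *Case (a).* The transition operator of $\kappa$ is self-adjoint and injective and has a compact power. So $L^2(\kappa)$ has an orthonormal basis of eigenfunctions with nonzero eigenvalues.

By independence, the orthogonal complement of $L^2(\kappa)$ is also invariant under $\mathcal T$. On it, every nonzero eigenvalue is the product of an eigenvalue for $\kappa$ and an eigenvalue for $\zeta$ on mean-zero functions. By assumption, no such product is an eigenvalue for $\kappa$. Each eigenvalue for $\kappa$ is therefore semisimple for $\mathcal T$, and its spectral projection is the orthogonal projection on its eigenspace in $L^2(\kappa)$.

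By Lemma 1, $\mathcal E$ commutes with these projections, and hence with their sum $E[\,\cdot\mid\nu]$. So for bounded $g$, $E[g(\nu)\mid V]$ is almost surely a function of $\nu$ as well as of $V$. Given $x$, the residual is a diffeomorphic transformation of $\omega$, so $V$ has a positive density on $\mathbb R$ given $\nu$. A function of $V$ that is also a function of $\nu$ is then constant. This proves independence.

*Case (b).* Scale each $\nu_l$ to unit variance, and let $\mathrm{He}_N$ be the Hermite polynomials. Let $\ell_l$ and $\ell_l^*$ be unit-variance linear functions of block $l$ with $\mathcal T\ell_l=\mu_l\ell_l$ and $\mathcal T^*\ell_l^*=\mu_l\ell_l^*$. The coefficient of $\mu_l^k$ in the autocovariance of $\nu_l$ is $E[\nu_l\ell_l]\,E[\nu_l\ell_l^*]/E[\ell_l\ell^*_l]$. Both factors in the numerator are therefore nonzero.

Fix $n\ne0$. The functions $L=\prod_l\mathrm{He}_{n_l}(\ell_l)$ and $L^*=\prod_l\mathrm{He}_{n_l}(\ell_l^*)$ are eigenfunctions of $\mathcal T$ and $\mathcal T^*$ for the simple eigenvalue $\prod_l\mu_l^{n_l}$. Its spectral projection is $g\mapsto L\,E[L^*g]/E[L^*L]$.

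Given $(\zeta,\nu)$, the conditional means of $L$ and $L^*$ are nonzero multiples of $\prod_l\mathrm{He}_{n_l}(\nu_l)$. Since $V$ is a function of $(\zeta,\nu)$, the corresponding operator $\mathcal Q$ is a nonzero multiple of
$$g\mapsto E[\phi_ng]\,\phi_n,\qquad\phi_n=E\Big[\prod_l\mathrm{He}_{n_l}(\nu_l)\,\Big|\,V\Big].$$
The same is true for the eigenvalue $\prod_l\tilde\mu_l^{n_l}$. By Lemma 1 the product of the two operators is zero, so $\phi_n=0$. This holds for every $n\neq0$, and the Hermite polynomials are complete. Hence $V$ and $\nu$ are independent.

(ii) Let $u=(f-f^0)\circ h$, so that $V=\omega-u(m+\nu)$. Fix a real $r$, and define the bounded function
$$g(z)=e^{-iru(z)}-E[e^{irV}]/E[e^{ir\omega}].$$
The index $\nu$ is independent of $V$ by (i), and of $(\omega,m)$ by assumption. So $E[e^{ir\omega}g(m+a)]=0$ for almost every $a\in\mathbb R^K$.

Convolve the finite measure $E[e^{ir\omega}1\{m\in\cdot\,\}]$ with a normal density. The result is an integrable function whose Fourier transform has no zeros, and all of its translates integrate to zero against $g$. By Wiener's theorem, the translates of such a function span a dense subspace of $L^1$ (Rudin (1991), Chapter 9). So $g=0$ almost everywhere.

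This holds for every $r$. The characteristic function of $u(m+\nu)$ thus has modulus one everywhere, and $u(m+\nu)$ is almost surely constant. ∎
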